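\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\cs}{\mathcal{S}_{Y\mid\X}}

\title{\bf The Sample Exponent of Sufficient Dimension Reduction\\ with Log-Concave Predictors}
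\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many observations does it take to compute the central subspace when the number $p$ of predictors is large and their distribution is unknown? We study this question for all log-concave predictor distributions and all continuous links. Every link has an \textit{order} $J$, defined through inverse moments. A recursive form of ensemble conditional variance estimation recovers the whole central subspace in polynomial time, from $O(p)$ observations if $J\le 2$ and from $O(p^{J/2+\eta})$ observations otherwise, for any $\eta>0$. It needs no linearity, constant variance or coverage condition. For every link with $J\ge3$, a matching lower bound for low-degree statistics holds under some log-concave design. A generic link has order one, and normal predictors are in general not the hardest.
\end{abstract}

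\section{Introduction}\label{sec:intro}

Let $Y$ be a real response and $\X\in\real^p$ a vector of predictors, related by
\begin{equation}\label{model}
Y=g(\Z,\epsilon),\qquad \Z=\mu+\A^T\X\in\real^d .
\end{equation}
The error $\epsilon$ is independent of $\X$, and its law is regarded as part of the \textit{link} $g$. The link, the coefficients and the distribution of $\X$ are unknown. Sufficient dimension reduction (SDR) seeks the central subspace $\cs$, the smallest subspace such that $Y$ is independent of $\X$ given the projection of $\X$ on it \cite{Cook}.

Inverse regression methods such as \texttt{SIR} \cite{Li} and \texttt{SAVE} \cite{CW} are easy to compute. They rely on conditions of elliptical type, and they may miss directions. Forward and semiparametric methods \cite{Xia,WX,YL,MZ} avoid both defects by solving nonconvex problems, and their theory was developed for fixed $p$. Among them is the \textit{ensemble conditional variance estimator} (\texttt{ECVE}) of Fertl and Bura \cite{FB}. It minimizes the variance of transformed responses within slices of the predictor space. Its authors proved consistency for the global minimizer and left the case of large $p$ to future work.

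For normal predictors, the cost of a large $p$ is known. The \textit{generative exponent} \cite{DPLB} and the \textit{generative leap} \cite{DLB} give the power of $p$ at which polynomial-time recovery becomes possible, with matching lower bounds for low-degree statistics. The theory extends to spherical laws \cite{LM}. It rests on an explicit orthogonal expansion whose coefficients lie in the central subspace. The estimator of \cite{Yuan} admits other designs when their density is given. The closest work for unknown log-concave designs is \cite{DKM}, on robust learning of multi-index models. Its subspace identification step \cite[Lemma 5.4]{DKM} uses $\mathrm{poly}(p^\ell)$ observations for moments of degree $\ell$ and returns a subspace of polylogarithmic dimension. We know of no result that determines the sample exponent for such designs.

This paper determines it for every continuous link. Say that a law of $\Z$ is \textit{$j$-blind} if the moments of $\Z$ given $Y$, up to degree $j$, are those of one fixed normal law. The order $J$ is the least $j$ such that every $j$-blind log-concave law makes $Y$ independent of $\Z$. We show that the sample exponent of the link, in the worst case over log-concave designs, is
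\[
\max\{1,\;J/2\}.
\]
The upper bound is attained by a polynomial-time estimator (Theorem~\ref{thm:upper}). The lower bound holds in the same low-degree sense as in the normal theory (Theorem~\ref{thm:lower}). In particular, $O(p)$ observations suffice under every log-concave design unless some log-concave law hides the link entirely from both \texttt{SIR} and \texttt{SAVE}. If one does, the exponent is at least $3/2$.

Two difficulties are absent from the normal case. First, inverse moments do not lie in $\cs$, and projections far from $\cs$ may predict $Y$ almost as well as $\cs$ itself. Theorem~\ref{thm:rigid} converts such a prediction into recovery, with a bound that is free of the number of projections. Second, the sharp exponent requires using the non-normality of the index itself, although $\X$ may be non-normal in many irrelevant directions. Theorem~\ref{thm:list} lists these directions from about $p^{\ell/2}$ observations, where $\ell$ is the degree of the cumulant that reveals them.

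Several ideas are borrowed. Conditioning on the directions found so far, tolerating spurious ones, and ending with a search in bounded dimension follow \cite{DIKZ}; see also \cite{DKM}. The cumulant formula is Good's \cite{Good}. Liu and Li \cite{LL} used Poincar\'e inequalities to build moment estimators of bounded variance, and the inequality needed here is the recently proved Kannan--Lov\'asz--Simonovits bound \cite{BKL}. Squaring a tensor along one index comes from \cite{HSS}, and Gaussian probing with spectral truncation from \cite{MSS,SS}. The lower bound adapts the hidden-direction construction of \cite{DKS} and the calculation of \cite{DPLB,DLB}.

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:pop} contains the population results and Section~\ref{sec:est} the estimator. The two bounds are stated in Section~\ref{sec:main}. Examples follow in Section~\ref{sec:ex} and a discussion in Section~\ref{sec:disc}. The longer proofs are in the Appendix.

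\section{Preliminaries}\label{sec:prelim}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix, tensor or linear map. The operator norm is $\|\cdot\|_\op$. For a symmetric tensor $T$ of order $\ell$, we write $T[y]$ for its contraction with a tensor $y$ of order at most $\ell$. The set of $p\times r$ matrices with orthonormal columns is $\mathcal S(p,r)$. For a random vector $V$, and a random vector or partition $w$, let
\[
\Va(V\mid w)=\E\|V-\E(V\mid w)\|^2,\qquad \Va(V)=\E\|V-\E V\|^2 .
\]
Constants $c,C$ may change between lines and never depend on $p\ge2$. Running times count arithmetic operations, with singular value decompositions at cubic cost and normal variates at unit cost.

\subsection{Log-concave distributions}

A law is \textit{log-concave} if it has a log-concave density on the affine hull of its support. Examples are normal laws, products of exponential laws, and uniform laws on convex bodies. It is \textit{isotropic} if it has mean $0$ and covariance $\I$. We call a log-concave $\X$ \textit{rounded} if $\|\E\X\|\le1$ and $\I/2\preceq\Cov(\X)\preceq2\I$. The following results are used without proof.

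\begin{description}
\item[(P.1)] \cite{BGVV,LV} Marginals of log-concave functions are log-concave. Log-concave laws are preserved by affine maps, products, conditioning on convex sets and weak limits. Their one-dimensional marginals satisfy $\E|\xi|^s\le(Cs)^s(\E\xi^2)^{s/2}$ for $s\ge1$. An isotropic log-concave density on $\real^k$ is at most $C_k$ everywhere and at least $c_k$ on the centered ball of radius $1/9$.

\item[(P.2)] \cite[Thm.~1.1]{BKL} There is a universal $C$ such that
$\Var\varphi(\X)\le C\|\Cov(\X)\|_\op\,\E\|\nabla\varphi(\X)\|^2$
for every log-concave $\X$ and every square integrable, locally Lipschitz $\varphi$.

\item[(P.3)] \cite[Thm.~1.1]{SV} Suppose $\E VV^T=\I_p$, and $\Pb(\|PV\|^2>s)\le C_0s^{-2}$ for all orthogonal projections $P$ and $s>C_0\operatorname{rank}P$. Then the empirical second moment of $C(C_0,\alpha)p$ copies of $V$ has expected operator norm error at most $\alpha$. Isotropic log-concave vectors satisfy the hypothesis \cite{Pao}.

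\item[(P.4)] \cite[Thm.~4.1.1]{Tropp} For $d_1\times d_2$ matrices $D_a$ and independent standard normal $\zeta_a$,
\[
\E\Big\|\sum_a\zeta_aD_a\Big\|_\op\le\sqrt{2v\log(d_1+d_2)},\qquad
v=\Big\|\sum_aD_aD_a^T\Big\|_\op\vee\Big\|\sum_aD_a^TD_a\Big\|_\op .
\]
\end{description}

The tail hypothesis in (P.3) survives bounded weights, shifts and linear maps. Let $\X$ be rounded and $|f|\le1$. Apply (P.3) to normalized versions of $\X$ and $(2+f(Y))^{1/2}\X$, and Chebyshev's inequality to the first moments. It follows that $O(p)$ observations estimate $\E f(Y)\X$ and $\E f(Y)\X\X^T$ to any fixed accuracy and confidence, the latter in operator norm. Likewise, standardizing a nondegenerate log-concave vector with the mean and covariance of $O(p)$ observations makes it rounded, with covariance as close to $\I$ as desired. We call this \textit{rounding}.

For $\U=(u_1,\dots,u_r)\in\mathcal S(p,r)$ and integer $1/h$, let $\Ga_h(\U)$ be the partition of $\real^p$ cut by the hyperplanes $u_i^Tx=jh$, with integers $|j|\le h^{-2}$. Its cells are convex. For rounded $\X$, the bound on fourth moments gives
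\begin{equation}\label{grid}
\Va\big(\U^T\X\mid\Ga_h(\U)\big)\le Crh^2 .
\end{equation}

\subsection{Ensembles and cumulants}

An \textit{ensemble} \cite{YL} is a family of transformations of the response. We use a sequence $\Fa=\{f_1,f_2,\dots\}$ with $|f_t|\le1$. For a log-concave $V$ distributed jointly with $Y$, define symmetric tensors $K_\ell$ and $M_{\ell,t}$ by the expansions at $\theta=0$
\begin{equation}\label{cum}
\log\E e^{\theta^TV}=\sum_{\ell\ge1}\frac{K_\ell[\theta^{\otimes\ell}]}{\ell!},\qquad
\frac{\E f_t(Y)e^{\theta^TV}}{\E e^{\theta^TV}}=\sum_{\ell\ge0}\frac{M_{\ell,t}[\theta^{\otimes\ell}]}{\ell!}.
\end{equation}
Let $\mathcal T_{j,m}(V)$ consist of the $M_{\ell,t}$ with $1\le\ell\le j$ and $t\le m$, and of the $K_\ell$ with $3\le\ell\le j$. For each such tensor, $T[v^{\otimes\ell}]$ depends only on the law of $(v^T(V-\E V),Y)$. By (P.1), it is at most $C_\ell\Var(v^TV)^{\ell/2}$ in absolute value.

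\section{The order of a link}\label{sec:pop}

The results below use these assumptions.

\begin{description}
\item[(E.1)] Model \eqref{model} holds, $\X$ is log-concave with nonsingular covariance $\Sigma$, and $Y$ is not independent of $\X$. The law $\nu_0$ of $\Z$ and the link do not vary with $p$.
\item[(E.2)] The integrals of $f_1,f_2,\dots$ determine a probability measure on $\real$, and each $G_t(z)=\E f_t(g(z,\epsilon))$ is continuous on $\real^d$.
\end{description}

In (E.1), the rest of $\X$ may depend on $\Z$ in any way that is compatible with log-concavity. Assumption (E.2) holds for sines and cosines of rational frequencies whenever the law of $g(z,\epsilon)$ is weakly continuous in $z$. We call such links \textit{continuous}.

\begin{definition}
Let $\nu$ be a log-concave law on $\real^d$, possibly degenerate. Let $\Z\sim\nu$ and $Y=g(\Z,\epsilon)$, and let $N_\nu$ be normal with the mean and covariance of $\nu$. The law $\nu$ is \emph{$j$-blind} if
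\[
\E\big(P(\Z)\mid Y\big)=\E P(N_\nu)\quad\text{a.s., for all polynomials $P$ of degree at most $j$.}
\]
The \emph{order} $J=J(g)$ is the least $j\ge1$ such that $Y$ and $\Z$ are independent under every $j$-blind log-concave law. If there is no such $j$, then $J=\infty$.
\end{definition}

For $j\le2$ the normal law plays no role. A law is $1$-blind when the population \texttt{SIR} matrix vanishes, and $2$-blind when the \texttt{SAVE} matrix vanishes as well.

The index $\Z$ need not be minimal. Let $\Omega$ be the relative interior of the support of $\nu_0$. The directions parallel to $\Omega$ along which $G_1,\dots,G_m$ are constant on $\Omega$ form a subspace. It decreases with $m$, so it stabilizes at some $m_0$ (compare \cite[Thm.~2]{FB}). Projecting $\Z$ along this subspace and standardizing yields an isotropic log-concave vector
\[
\Rb=\B^T(\X-\E\X)\in\real^k,\qquad 1\le k\le d .
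\]
Since $\Omega$ is convex, every $G_t(\Z)$ is a function of $\Rb$. By (E.2), so is the law of $Y$ given $\X$. Put $G=(G_1,\dots,G_{m_0})$. As a function of $\Rb$, it is constant along no direction on the interior of the support. Hence $\cs=\spn\{\B\}$.

For a function $w$ of $\X$, the ensemble conditional variance is
\begin{equation}\label{objective}
L(w)=\sum_{t\le m_0}\E\Var\big(f_t(Y)\mid w\big)=L(\X)+\Va(G\mid w).
\end{equation}
For $w=\U^T\X$, this is $m_0$ times the objective of \cite{FB} at the orthogonal complement of $\U$, with equal weights on $f_1,\dots,f_{m_0}$.

The first theorem says that unexplained variance in a convex slice is always visible in a cumulant of degree at most $J$.

\begin{thm}\label{thm:signal}
Assume (E.2) and $J<\infty$. For all $\tau,M>0$ there are $m$ and $c>0$ with the following property. If $\Z$ has any log-concave law with $\E\|\Z\|^2\le M$ and $\Va(G(\Z))\ge\tau$, then there are a unit vector $v$ and a tensor $T\in\mathcal T_{J,m}(\Z)$, say of order $\ell$, such that
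\[
|T[v^{\otimes\ell}]|\ge c,\qquad \Var(v^T\Z)\ge c .
\]
If $J=\infty$, the same holds with $J$ replaced by a finite number depending on $\tau$ and $M$.
\end{thm}

\begin{proof}
The first inequality implies the second with a smaller $c$. By (P.1), the laws under consideration form a weakly compact set, on which every tensor in \eqref{cum} is a continuous function of the law. If the claim failed, some law in this set would therefore make all tensors in $\mathcal T_{J,m}(\Z)$ vanish, for every $m$.

For this law and any $P$ of degree at most $J$, we have $\E P(\Z)=\E P(N_\nu)$ and $\Cov(f_t(Y),P(\Z))=0$ for all $t$. The signed measure $\E[P(\Z)-\E P(\Z);\,Y\in\cdot\,]$ is a multiple of a difference of probability measures, so it vanishes by (E.2). The law is thus $J$-blind, and $G(\Z)$ is constant. This contradicts $\Va(G(\Z))\ge\tau$.

If $J=\infty$, let the degree grow with $m$. Given $Y$, the limiting $\Z$ then has all the moments of $N_\nu$, and it is again independent of $Y$.
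\end{proof}

The second theorem says that linear statistics cannot explain the response without determining the whole reduction. This holds even if the link is far from injective.

\begin{thm}\label{thm:rigid}
Assume (E.1) and (E.2). For every $\delta>0$ there is $\tau>0$, depending only on $\delta$, $G$ and the law of $\Rb$, such that
\[
\Va(G\mid w)\le\tau\quad\Longrightarrow\quad\Va(\Rb\mid w)\le\delta
\]
for every random vector $w$, of any dimension, for which $(\Rb,w)$ is log-concave.
\end{thm}

The uniformity in the dimension of $w$ is essential, since the number of directions used below grows as $\tau$ decreases.

\section{Estimation by recursive ECVE}\label{sec:est}

Let $(Y_i,\X_i)$, $i\le n$, be an i.i.d.\ sample from \eqref{model}.

\subsection{Estimation of the cumulants}

Take $r$ independent copies $(Y^{(a)},\X^{(a)})$, $0\le a<r$. Following \cite{Good}, set
\[
\widetilde\X_r=\sum_{a=0}^{r-1}\omega^a\X^{(a)},\qquad\omega=e^{2\pi\sqrt{-1}/r}.
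\]
We estimate $K_\ell$ and $M_{\ell,t}$ by averaging, over $N$ disjoint groups of observations, the real parts of
\[
\ell^{-1}\widetilde\X_\ell^{\otimes\ell}\qquad\text{and}\qquad f_t(Y^{(0)})\,\widetilde\X_{\ell+1}^{\otimes\ell}.
\]
These statistics take the place of Hermite tensors and do not involve the law of $\X$.

\begin{lemma}\label{lem:cum}
Let $\X$ be rounded, let $T\in\mathcal T_{j,m}(\X)$ have order $\ell$, and let $\widehat T$ be its estimate. Then $\E\widehat T=T$. For all tensors $H$ of order $\ell$, and $y$ of order between $1$ and $\ell-1$,
\begin{equation}\label{adm}
\Var\langle H,\widehat T\rangle\le C_\ell\|H\|^2/N,\qquad \|T[y]\|\le C_\ell\|y\| .
\end{equation}
In addition, $\|M_{\ell,t}\|\le C_\ell$.
\end{lemma}

\subsection{Candidate directions}\label{sec:cand}

Given $T$, we want a list of unit vectors that comes near any $b$ at which $|T[b^{\otimes\ell}]|$ is large. For $\ell=1$, list the normalized sample covariance of $f_t(Y)$ and $\X$. For $\ell=2$, list a fixed number of leading singular vectors of the sample version of
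\[
M_{2,t}=\E\big[(f_t(Y)-\E f_t(Y))(\X-\E\X)(\X-\E\X)^T\big].
\]

For $\ell\ge3$, let $s=\ell-1$, $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$. Identify tensors of order $s$ with the space $\mathcal H$ of $p^{s_1}\times p^{s_2}$ matrices. Let $T_i\in\mathcal H$ be the slice of $T$ with first index $i$. From two independent estimates $\widehat T,\widehat T'$, form the linear map
\begin{equation}\label{Phi}
\widehat\Phi:\mathcal H\to\mathcal H,\qquad \widehat\Phi\gamma=\sum_{i=1}^p\widehat T_i\,\gamma^T\,\widehat T_i' .
\end{equation}
With constants $q$, $\lambda$ and $\Lambda$, proceed as follows.
\begin{enumerate}
\item Compose $q$ independent copies of $\widehat\Phi$ to obtain $\Psi_q$. Write $D(\gamma)$ for $\Psi_q\gamma$ reshaped as a $p\times p^{s-1}$ matrix.
\item For an orthonormal basis $(\gamma_a)$ of $\mathcal H$, compute $\Gamma=\sum_aD(\gamma_a)D(\gamma_a)^T$ and $\Gamma'=\sum_aD(\gamma_a)^TD(\gamma_a)$. Let $P$ and $P'$ project on their eigenspaces with eigenvalues at most $\lambda$.
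\item Draw $\lceil10p^{\Lambda^2}\rceil$ standard normal $\gamma\in\mathcal H$, and list the left singular vectors of each $PD(\gamma)P'$.
\end{enumerate}
To raise the confidence, repeat on fresh data and merge the lists.

\begin{thm}\label{thm:list}
For every $\ell$ and $c,\eta>0$ there is $c'>0$ with the following property. Let $\X$ be rounded, let $T\in\mathcal T_{j,m}(\X)$ have order $\ell$, and let $b$ be a fixed unit vector with $|T[b^{\otimes\ell}]|\ge c$. For every $\alpha>0$, the list contains a vector $e$ with $|e^Tb|\ge c'$ with probability at least $1-\alpha$.

If $\ell\le2$, the procedure uses $Cp$ observations and $Cp^3$ operations, and the list has length at most $C$. If $\ell\ge3$, it uses $Cp^{\ell/2+\eta}$ observations, and the time and the length are at most $p^C$. The tuning constants and $C$ depend only on $\ell,c,\eta,\alpha$.
\end{thm}

\subsection{The estimator}

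\textit{Recursive} \texttt{ECVE} consists of the following steps. Each step, and each round of Step 1, uses a new batch of observations.

\begin{description}
\item[Step 0 (rounding).] Round $\X$ and work in the new coordinates.

\item[Step 1 (slicing).] Start from the trivial partition and perform $r_0$ rounds. In a round, treat each cell of each current partition separately. Round $\X$ within the cell, obtaining $\X'$. With further observations from the cell, compute and merge the lists for all $T\in\mathcal T_{J,m}(\X')$. Refine the partition by choosing one listed $e$ for each cell and cutting that cell by $\Ga_{h_1}(e)$ in the coordinates $\X'$. Keep the refinements from all such choices. Cells with too few observations are not cut.

\item[Step 2 (linearization).] For each final partition, let $\W$ be an orthonormal basis of the span of the normals to its cuts. Regress the indicator of each cell of $\Ga_{h_2}(\W)$ on $\X$ by least squares. Within the span of the fitted slopes, take an $h_3$-net of the $k$-dimensional subspaces. Add its elements to the set of candidates.

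\item[Step 3 (selection).] Return the candidate $\widehat{\mathcal S}=\spn\{\U\}$ that minimizes the empirical version of $L(\Ga_{h_4}(\U))$ in \eqref{objective}.
\end{description}

\section{The sample exponent}\label{sec:main}

We measure the error by the affine invariant distance
\[
\operatorname{err}(\widehat{\mathcal S})=\big\|P_{\Sigma^{1/2}\widehat{\mathcal S}}-P_{\Sigma^{1/2}\cs}\big\|,
\]
where $P_{\mathcal S}$ is the orthogonal projection on $\mathcal S$.

\begin{thm}\label{thm:upper}
Assume (E.1), (E.2) and $J<\infty$, and let $\delta,\eta>0$. There are tuning constants and a number $C$, depending only on $g,\Fa,\nu_0,\delta,\eta$, such that recursive \texttt{ECVE} satisfies
\[
\Pb\big(\operatorname{err}(\widehat{\mathcal S})\le\delta\big)\ge1-\delta
\qquad\text{whenever}\qquad
n\ge\begin{cases}Cp,&J\le2,\\ Cp^{J/2+\eta},&J\ge3.\end{cases}
\]
Its running time is at most $Cp^3$ in the first case and $p^C$ in the second. If $J=\infty$, the second case holds with $J$ replaced by a finite number depending on $g,\Fa,\nu_0,\delta$.
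\end{thm}

The exponent $1$ cannot be lowered by any method. Let $\X$ be standard normal and $\A$ uniform on $\mathcal S(p,d)$. The responses depend on $\A$ only through its projection on $\spn\{\X_1,\dots,\X_n\}$. For $n\le p/2$, a fixed fraction of each direction of $\cs$ lies outside this span with high probability, and its orientation there remains uniform given the data.

For larger exponents, we compare two laws of the sample. Let $\nu$ be the law of $\mu+\A_0\xi$, where $\xi$ is isotropic and log-concave in $\real^{d'}$. Under $\Pb_1$, a matrix $\U$ is drawn once, uniformly from $\mathcal S(p,d')$, and the observations are independent copies of
\begin{equation}\label{planted}
\X=\U\xi+(\I-\U\U^T)\zeta,\qquad Y=g(\mu+\A_0\U^T\X,\epsilon),
\end{equation}
with $\zeta\sim N(0,\I_p)$ independent of $\xi$. Given $\U$, this is model \eqref{model} with an isotropic log-concave $\X$ and $\nu_0=\nu$. Under $\Pb_0$, the responses have the same marginal law and are independent of standard normal predictors.

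\begin{thm}\label{thm:lower}
Let $j$ be an integer with $3\le j\le J(g)$. There is a log-concave $\nu$, under which $Y$ depends on $\Z$, with the following property. Let $\eta>0$ and $n\le p^{j/2-\eta}$. As $p\to\infty$,
\[
|\E_1S-\E_0S|=o(1)\sqrt{\Var_0S},
\]
uniformly over all polynomials $S$ of degree at most $p^{\eta/(2j)}$ in $\X_1,\dots,\X_n$ whose coefficients are square integrable functions of $Y_1,\dots,Y_n$.
\end{thm}

Estimation is at least as hard as this testing problem. Given an estimate $\spn\{\widehat\U\}$, use a bounded number of new observations to compare $L(\Ga_h(\widehat\U))$ with $\sum_{t\le m_0}\Var f_t(Y)$. The two agree under $\Pb_0$. Under $\Pb_1$ they differ by a fixed amount if the error and $h$ are small, by \eqref{near} in the Appendix. In this sense, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $\max\{1,J/2\}$ as the sample exponent of each link.

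\section{Examples}\label{sec:ex}

\subsection{A generic link has order one}

View continuous links as maps from $\real^d$ to the probability measures on $\real$, with locally uniform convergence in the Prokhorov metric. This space is completely metrizable. Let $O_M$ be the set of links for which no log-concave law with $\E\|\Z\|^2\le M$ and $\Va(\Z)\ge1/M$ is $1$-blind. These laws form a compact set, and $1$-blindness passes to joint limits of link and law. Hence $O_M$ is open.

It is also dense. Add $N(0,h^2)$ noise to $Y$. Then, with probability $h$, replace $Y$ by an integer label of the lattice cube of side $h$ that contains $\Z+h\zeta$, where $\zeta$ is standard normal. The new link is continuous and tends to the old one as $h\to0$. The label determines $\Z$ up to mean squared error $Ch^2$, so $1$-blindness forces $\Va(\Z)\le Ch^2$.

By Baire's theorem, the links of order one contain a dense $G_\delta$ set. For all of them, $O(p)$ observations suffice under every log-concave design.

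\subsection{Every finite order occurs}

Let $P$ minimize $\E\log\cosh P(\zeta)$, with $\zeta\sim N(0,1)$, over monic polynomials of degree $j\ge2$. Let $Y=\pm1$ have conditional mean $\tanh P(Z)$. The first-order conditions say that $N(0,1)$ is $(j-1)$-blind. Under any log-concave law, $\Cov(Y,P(Z))>0$ unless $P(Z)$ is constant. Therefore $J=j$.

\subsection{Two benchmark models}

Model M3 of \cite{FB} is $Y=Z_2+(0.5+Z_1^2)\epsilon$ with $\epsilon\sim N(0,1)$. Under a $2$-blind law, $\Var Z_2=\Cov(Y,Z_2)=0$. Then $|Y-Z_2|$ is a function of $Y$, and its covariance with $Z_1^2$ vanishes only if $Z_1^2$ is constant. So $J\le2$, and $O(p)$ observations suffice.

Model M7 of \cite{FB} is $Y=-\cos Z+\cos(2Z)\epsilon$. Under a nondegenerate normal law, the first two Hermite coefficients of $\cos Z$ cannot both vanish. The normal theory \cite{DPLB,DLB} therefore gives exponent $1$. Nevertheless $J=\infty$, as for every nonconstant periodic link with $d=1$.

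To see this, take the period to be $2\pi$. Let $Z$ be the sum of $j+1$ independent uniform variables on $[0,2\pi]$ and an independent log-concave $Z'$. The characteristic function of $Z$ has zeros of order at least $j+1$ at the nonzero integers. Hence $Z\bmod2\pi$ is uniform, and $\E(Z^\ell\mid Z\bmod2\pi)$ is constant for $\ell\le j$. It remains to choose $Z'$ so that the cumulants of $Z$ of degrees $3,\dots,j$ vanish. Small, smooth, compactly supported perturbations of the normal density are log-concave, and their cumulants of these degrees fill a neighborhood of zero. Sums of independent copies then realize any prescribed values.

For M7, the exponent thus ranges from $1$ under normal designs to arbitrarily large values under other log-concave designs.

\section{Discussion}\label{sec:disc}

For log-concave predictors, a single integer attached to the link governs the sample size at which the central subspace can be computed. The linearity condition is used in inverse regression to keep estimated directions inside $\cs$. Recursive \texttt{ECVE} does not need this, because a spurious direction only adds a cut to a convex slice. The conditional variance objective removes it at the end.

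The results have limits. Theorem~\ref{thm:lower} concerns low-degree statistics. This is the usual evidence of computational hardness, but it does not exclude every polynomial-time method. The exponent is a worst case over designs, and a particular design may be easier. The constants come from compactness arguments, and the tuning constants, including $k$, depend on $g$ and $\nu_0$. For $J\ge3$, the degree of the polynomial running time also depends on $\delta$ and $\eta$. We have not optimized the dependence on $\delta$, and we do not know whether the factor $p^\eta$ can be removed.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Take a sequence of vectors $w$ along which $\tau=\Va(G\mid w)\to0$. We show that $\Va(\Rb\mid w)\to0$, omitting the index of the sequence.

Add independent normal noise to $w$. This cannot decrease $\Va(\Rb\mid w)$. If the noise is small enough, it preserves $\tau\to0$, because $\E(G\mid w)$ can be approximated in $L^2$ by bounded continuous functions. We may thus assume that $(\Rb,w)$ has a log-concave density $f$. For $z,u\in\real^k$, define
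\[
\psi(z,u)=\int\min\{f(z,w),f(z+u,w)\}\,dw,\qquad \kappa(u)=\int\psi(z,u)\,dz .
\]
Both functions are log-concave by (P.1). The function $\kappa$ is even and continuous with $\kappa(0)=1$, and $\psi(\cdot,u)$ is bounded by the density $f_\Rb$ of $\Rb$. Inserting $\E(G\mid w)$ and using the triangle inequality gives
\begin{equation}\label{shift}
\int\psi(z,u)\,\|G(z+u)-G(z)\|\,dz\le2\sqrt\tau\qquad\text{for all }u .
\end{equation}
Let $K=\{\kappa\ge1/2\}$. This is a symmetric convex neighborhood of $0$. Put $\rho=\sup_{u\in K}\|u\|$.

\smallskip
\textit{(i) The radius $\rho$ tends to zero.} Otherwise, along a subsequence, $K$ contains vectors $u$ converging to some $u_*\ne0$. By log-concavity, $\kappa(su)\ge2^{-s}$ for $0\le s\le1$.

Let $Q$ be a compact subset of the interior of the support of $\Rb$. Choose $a,f_0>0$ such that $f_\Rb\ge f_0$ on the $a$-neighborhood of $Q$. Suppose a point $z\in Q$ lies outside the convex set $\{\psi(\cdot,su)\ge f_0/2\}$. Then so does an open half of the ball of radius $a$ about $z$, and therefore
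\[
1-2^{-s}\ge\int\big(f_\Rb-\psi(\cdot,su)\big)\ge c_kf_0a^k .
\]
This is impossible for $s$ below some $s_0(Q)>0$. For such $s$, inequality \eqref{shift} yields
\[
\int_Q\|G(z+su)-G(z)\|\,dz\le4\sqrt\tau/f_0 .
\]
In the limit, $G(z+su_*)=G(z)$ a.e.\ on $Q$ for each small $s$. As $Q$ is arbitrary, $G$ is constant along $u_*$, a contradiction.

\smallskip
\textit{(ii) The conditional laws concentrate.} Let $f_w$ be the log-concave density of $\Rb$ given $w$, and let $\sigma_w^2$ be the largest eigenvalue of its covariance. Set
\[
\kappa_w(u)=\int\min\{f_w(z),f_w(z+u)\}\,dz .
\]
Then $\kappa_w$ is log-concave and $\E\kappa_w=\kappa$. The lower bound on densities in (P.1), applied to the isotropic image of $f_w$, gives a vector $u_w$ with $\|u_w\|\ge c_k\sigma_w$ and $\kappa_w(u_w)\ge c_k$.

Let $|K|$ and $\|\cdot\|_K$ be the volume and the gauge of $K$. We have $\kappa(u)\le2^{-\|u\|_K}$ outside $K$, so
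\begin{equation}\label{volume}
\E\int\kappa_w=\int\kappa\le C_k|K| .
\end{equation}
Fix $\alpha\in(0,1/4)$. On $\alpha K$ we have $1-\kappa\le\alpha$. By Markov's inequality, there is an event $E$ of probability at least $1-4\alpha$ on which the average of $1-\kappa_w$ over $\alpha K$ is at most $1/4$. On $E$, the set $K_w=\{u\in\alpha K:\kappa_w(u)\ge1/2\}$ has volume at least $\alpha^k|K|/2$.

By log-concavity, $\kappa_w\ge\min\{c_k,1/2\}$ on each set $(K_w+su_w)/2$ with $0\le s\le1$. Taking for $s$ the multiples of $3\rho/\|u_w\|$ gives at least $\|u_w\|/(3\rho)$ disjoint sets of this kind. Hence $\int\kappa_w\ge c\,\alpha^k|K|\sigma_w/\rho$ on $E$. With \eqref{volume},
\[
\E(\sigma_w1_E)\le C\alpha^{-k}\rho\to0 .
\]
As $\alpha$ is arbitrary, $\sigma_w\to0$ in probability. Since $\E\sigma_w^4\le\E\|\Rb\|^4$, we conclude that $\Va(\Rb\mid w)\le k\,\E\sigma_w^2\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
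The sum $\sum_a\omega^{aj}$ vanishes for $1\le j<r$ and equals $r$ for $j=r$. By \eqref{cum},
\[
\E e^{\theta^T\widetilde\X_r}=1+rK_r[\theta^{\otimes r}]/r!+O(\|\theta\|^{r+1}).
\]
So $\E\widetilde\X_r^{\otimes j}=0$ for $1\le j<r$, and $\E\widetilde\X_r^{\otimes r}=rK_r$. By independence,
\[
\E f_t(Y^{(0)})e^{\theta^T\widetilde\X_r}=\frac{\E f_t(Y)e^{\theta^T\X}}{\E e^{\theta^T\X}}\;\E e^{\theta^T\widetilde\X_r}.
\]
With $r=\ell+1$, this gives $\E f_t(Y^{(0)})\widetilde\X_{\ell+1}^{\otimes\ell}=M_{\ell,t}$. Both estimates are thus unbiased.

Let $H$ have order $j$, where $1\le j\le r$. We may take $H$ symmetric, with slices $H_i$. The derivative of $\langle H,\widetilde\X_r^{\otimes j}\rangle$ in the $i$th coordinate of $\X^{(a)}$ is $j\omega^a\langle H_i,\widetilde\X_r^{\otimes(j-1)}\rangle$. Apply (P.2) to its real and imaginary parts, under the joint law of the $r$ copies:
\[
\Var\langle H,\widetilde\X_r^{\otimes j}\rangle\le Crj^2\sum_i\E\big|\langle H_i,\widetilde\X_r^{\otimes(j-1)}\rangle\big|^2 .
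\]
The variables on the right are the constants $H_i$ if $j=1$, and they have mean zero otherwise. By induction,
\begin{equation}\label{second}
\Var\langle H,\widetilde\X_r^{\otimes j}\rangle\le C_r\|H\|^2\quad(j\le r),\qquad
\E\big|\langle H,\widetilde\X_r^{\otimes j}\rangle\big|^2\le C_r\|H\|^2\quad(j<r).
\end{equation}
This proves the variance bound in \eqref{adm}. It also gives $|\langle H,M_{\ell,t}\rangle|\le C\|H\|$, so $\|M_{\ell,t}\|\le C$. Finally, let $y,y'$ have orders $j$ and $\ell-j$, with $1\le j<\ell$. By \eqref{second} and Cauchy--Schwarz,
\[
\ell\,|K_\ell[y\otimes y']|=\big|\E\langle y,\widetilde\X_\ell^{\otimes j}\rangle\langle y',\widetilde\X_\ell^{\otimes(\ell-j)}\rangle\big|\le C\|y\|\,\|y'\| .\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:list} uses two more lemmas.

\begin{lemma}\label{lem:spike}
Let $b,b'$ be unit vectors. Suppose $\|D\|\le C_1$, $|b^TDb'|\ge4a$ and $\|\widehat D-D\|_\op\le a$. Then one of the $r=\lceil C_1^2/a^2\rceil$ leading left singular vectors $e$ of $\widehat D$ satisfies $|e^Tb|\ge a/(2C_1\sqrt r)$.
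\end{lemma}

\begin{proof}
The largest singular value of $\widehat D$ is at most $2C_1$. Those after the $r$th are at most $C_1/\sqrt r+a\le2a$. If $P$ projects on the $r$ leading vectors, then $3a\le|b^T\widehat Db'|\le2C_1\|Pb\|+2a$.
\end{proof}

Now let $\ell\ge3$, with the notation of Section~\ref{sec:cand}. Put $\Phi=\E\widehat\Phi$, so that $\Phi\gamma=\sum_iT_i\gamma^TT_i$. A \textit{contraction} $\Pi$ is a map on $\mathcal H$ that contracts a fixed unit tensor $y$ of order $j\ge1$ either with the first $j\le s_1$ indices or with the last $j\le s_2$ indices.

\begin{lemma}\label{lem:power}
The map $\Phi$ is self-adjoint, with $\|\Phi\|_\op\le C$. Suppose $\vartheta=p^{\ell/2}/N\le1$. Then, for every fixed $\gamma\in\mathcal H$ and every contraction $\Pi$,
\[
\E\|\Psi_q\gamma-\Phi^q\gamma\|^2\le C_q\vartheta\|\gamma\|^2,\qquad
\E\|\Pi\Psi_q\|^2\le C_q(1+\vartheta^qp^s).
\]
\end{lemma}

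\begin{proof}
We have $\langle\gamma',\widehat\Phi\gamma\rangle=\sum_i\tr(\gamma'^T\widehat T_i\gamma^T\widehat T_i')$. So $\Phi$ is self-adjoint, and the adjoint of $\widehat\Phi$ has the same law as $\widehat\Phi$. Applying \eqref{adm} to the columns and to the rows of $\gamma$ gives
\begin{equation}\label{flat}
\sum_i\|\gamma^TT_i\|^2+\sum_i\|T_i\gamma^T\|^2\le C\|\gamma\|^2 .
\end{equation}
Cauchy--Schwarz then yields $\|\Phi\|_\op\le C$.

Transposition exchanges the two kinds of contraction, together with $s_1$ and $s_2$. We use only that $1\le s_1,s_2\le\ell/2$ and $s_1+s_2=\ell-1$. It is therefore enough to treat contractions of the first $j$ indices. For the moment we also allow $j=0$, meaning that $\Pi$ is the identity.

Write $E=\widehat T-T$ and $E'=\widehat T'-T$. Then
\[
\Pi(\widehat\Phi-\Phi)\gamma=\sum_i(\Pi E_i)\gamma^T\widehat T_i'+\sum_i(\Pi T_i)\gamma^TE_i' .
\]
For fixed matrices $F_i$, each entry of $\sum_i(\Pi E_i)F_i$ or $\sum_iF_iE_i'$ is a linear functional of $E$ or $E'$. Summing the variance bound in \eqref{adm} over the entries gives
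\[
\E\Big\|\sum_i(\Pi E_i)F_i\Big\|^2\le\frac{Cp^{s_1-j}}N\sum_i\|F_i\|^2,\qquad
\E\Big\|\sum_iF_iE_i'\Big\|^2\le\frac{Cp^{s_2}}N\sum_i\|F_i\|^2 .
\]
The same count and \eqref{flat} give $\sum_i\E\|\gamma^T\widehat T_i'\|^2\le C(1+p^{1+s_2}/N)\|\gamma\|^2$. Since $E$ is independent of $\widehat T'$, we obtain
\begin{equation}\label{noise}
\E\|\Pi(\widehat\Phi-\Phi)\gamma\|^2\le C\vartheta\Big(p^{-j}\|\gamma\|^2+\sum_i\|(\Pi T_i)\gamma^T\|^2\Big).
\end{equation}
For $j=0$, the right side is at most $C\vartheta\|\gamma\|^2$ by \eqref{flat}. Induction on $q$ gives the first assertion. It also gives $\E\|\Psi_q^*\gamma\|^2\le C_q\|\gamma\|^2$ for the adjoint.

Let $\rho_q$ be the supremum of $\E\|\Pi\Psi_q\|^2$ over all contractions. Then $\rho_0\le p^s$. Contracting one index with each coordinate vector shows that $\E\|\Psi_q\|^2\le p\rho_q$. Write $\Psi_q=\widehat\Phi\Psi_{q-1}$ with independent factors, so that
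\[
\E\|\Pi\Psi_q\|^2=\E\|\Pi\Phi\Psi_{q-1}\|^2+\E\|\Pi(\widehat\Phi-\Phi)\Psi_{q-1}\|^2 .
\]
By \eqref{adm}, the Gram matrix of $T_1,\dots,T_p$ has bounded operator norm, and $\sum_i\|\Pi T_i\|^2=\|T[y]\|^2\le C$. Hence
\[
\|\Pi\Phi\|^2=\Big\|\sum_i(\Pi T_i)\otimes T_i\Big\|^2\le C .
\]
Applying the bound on $\Psi_{q-1}^*$ to the columns of $(\Pi\Phi)^*$ shows that the first term is at most $C_q$.

For the second term, sum \eqref{noise} over $\gamma=\Psi_{q-1}\gamma_a$. The terms $p^{-j}\|\gamma\|^2$ contribute at most $\rho_{q-1}$ in expectation. Next, $\sum_i\|(\Pi T_i)\gamma^T\|^2=\sum_x\|\gamma x\|^2$, where $x$ runs over the rows of all the matrices $\Pi T_i$. The map $\gamma\mapsto\gamma x$ is $\|x\|$ times a contraction of the last $s_2$ indices, and $\sum_x\|x\|^2\le C$. So these terms contribute at most $C\rho_{q-1}$. Thus $\rho_q\le C_q+C\vartheta\rho_{q-1}$, which proves the second assertion.
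\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
It suffices to succeed with probability $1/2$. Repetition then gives probability $1-\alpha$ without changing $c'$.

For $\ell\le2$, we have $\|T\|\le C$ by Lemma~\ref{lem:cum}. By (P.3), $Cp$ observations estimate $T$ within $c/4$ in operator norm. Lemma~\ref{lem:spike} applies, with $T$ viewed as a $p\times1$ matrix if $\ell=1$.

For $\ell\ge3$, let $q$ be an even integer with $q\ge s/\eta$, and let $N=\lceil C_2p^{\ell/2+\eta}\rceil$. Put $\beta=b^{\otimes s}$ and $b'=b^{\otimes(s-1)}$. Then
\[
\langle\beta,\Phi\beta\rangle=\sum_i\langle T_i,\beta\rangle^2\ge T[b^{\otimes\ell}]^2\ge c^2 .
\]
Jensen's inequality gives $\langle\beta,\Phi^q\beta\rangle\ge c^{2q}$. Set $a=c^{2q}/10$.

The number $b^T\Gamma b$ equals $\|\Pi\Psi_q\|^2$ for the contraction of the first index with $b$. The number $b'^T\Gamma'b'$ is at most the same quantity for the last index. Take $C_2$ large. By Lemma~\ref{lem:power} and Markov's inequality, with probability at least $3/4$,
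\[
b^TD(\beta)b'\ge5a,\qquad \|D(\beta)\|\le C_1,\qquad b^T\Gamma b\le C_1,\qquad b'^T\Gamma'b'\le C_1 .
\]
Fix data for which these bounds hold. Then $\|b-Pb\|^2$ and $\|b'-P'b'\|^2$ are at most $C_1/\lambda$. For large $\lambda$, the map $\bar D(\gamma)=PD(\gamma)P'$ therefore satisfies $b^T\bar D(\beta)b'\ge4a$ and $\|\bar D(\beta)\|\le C_1$.

Write a standard normal probe as $\gamma=\zeta\beta+\gamma^\perp$, where $\zeta\sim N(0,1)$ is independent of $\gamma^\perp\perp\beta$. The matrix $\bar D(\gamma^\perp)$ is a Gaussian series as in (P.4), with $v\le\lambda$. So $\|\bar D(\gamma^\perp)\|_\op\le C_3\sqrt{\log p}$ with probability at least $1/2$. Let $\Lambda=\max\{3,C_3/a\}$. Independently, $\zeta\ge\Lambda\sqrt{\log p}$ with probability at least $p^{-\Lambda^2}$. When both events occur,
\[
\|\bar D(\gamma)/\zeta-\bar D(\beta)\|_\op\le a,
\]
and Lemma~\ref{lem:spike} provides the required singular vector. This happens for at least one probe with probability at least $1-e^{-5}$. All matrices have dimensions polynomial in $p$, which gives the bounds on time and length.
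\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that Step 0 has succeeded. Then $\X$ is rounded, and the singular values of $\B$ lie in $[2^{-1/2},2^{1/2}]$. The error is comparable to the distance between the Euclidean projections. We fix the constants in reverse order, beginning with Step 3. The batches are taken large enough that each of the four steps fails with probability at most $\delta/4$.

\smallskip
\textit{Step 3.} Let $\U\in\mathcal S(p,k)$, and let $v\perp\spn\{\U\}$ be a unit vector. The rounded vector $(\U^T\X,v^T\X)$ has density at most $C_k$. For any function $\varphi$ and any $s>0$, $t\ge1$,
\[
\Pb\big(|v^T\X-\varphi(\U^T\X)|\le s\big)\le C_k(t^{-2}+t^ks).
\]
Hence $\Va(v^T\X\mid\U^T\X)\ge c_k$. Applying this to the columns of $(\I-\U\U^T)\B$ gives
\[
\Va(\Rb\mid\U^T\X)\ge c_k\|(\I-\U\U^T)\B\|^2 .
\]
By Theorem~\ref{thm:rigid}, there is $\tau_0>0$ such that
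\begin{equation}\label{far}
\Va(G\mid\U^T\X)\le\tau_0\quad\Longrightarrow\quad\operatorname{err}(\spn\{\U\})\le\delta .
\end{equation}
Conversely, suppose $\spn\{\U\}$ is within $\delta_0$ of $\cs$. By \eqref{grid}, $\Va(\Rb\mid\Ga_{h_4}(\U))\le C(\delta_0^2+h_4^2)$. Approximate $G$ in $L^2$ by a Lipschitz function of $\Rb$. For sufficiently small $\delta_0$ and $h_4$, this gives
\begin{equation}\label{near}
\Va\big(G\mid\Ga_{h_4}(\U)\big)\le\tau_0/2 .
\end{equation}

The empirical objective is a Lipschitz function of a bounded number of averages of bounded variables, since $x^2/y$ is Lipschitz on $|x|\le y$. There will be at most $p^C$ candidates. By Hoeffding's inequality, $C\log p$ observations estimate all their objectives within $\tau_0/4$. Suppose one candidate is within $\delta_0$ of $\cs$. By \eqref{objective} and \eqref{near}, the selected $\widehat\U$ satisfies
\[
\Va(G\mid\widehat\U^T\X)\le\Va\big(G\mid\Ga_{h_4}(\widehat\U)\big)\le\tau_0,
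\]
and \eqref{far} applies. It remains to produce such a candidate.

\smallskip
\textit{Step 2.} Let $\delta_1$ be a small multiple of $\delta_0^2$. By Theorem~\ref{thm:rigid}, choose $\tau$ so that $\Va(G\mid w)\le2\tau$ implies $\Va(\Rb\mid w)\le\delta_1$. Suppose Step 1 has produced a partition $\Pa$, cut by at most $N_1$ hyperplanes, with
\begin{equation}\label{goal}
\Va(G\mid\Pa)\le\tau .
\end{equation}
The number $N_1$ may depend on $\tau$, but not on $p$.

For the analysis only, let $w=\W^T\X+h\zeta$ with an independent standard normal $\zeta$. The cell of $\X+h\W\zeta$ is a function of $w$. It differs from the cell of $\X$ with probability at most $CN_1h$, because one-dimensional marginals of $\X$ have bounded densities. For small $h$, we thus have $\Va(G\mid w)\le2\tau$, and so $\Va(\Rb\mid w)\le\delta_1$.

Choose $t$ with $\E(\|\Rb\|^2;\|\Rb\|>t)\le\delta_1$. Let $\varphi(w)$ be the projection of $\E(\Rb\mid w)$ on the ball of radius $t$. The function $\bar\varphi(x)=\E\varphi(x+h\zeta)$ is bounded by $t$ and is $(t/h)$-Lipschitz. By Jensen's inequality, $\E\|\Rb-\bar\varphi(\W^T\X)\|^2\le4\delta_1$. For small $h_2$, \eqref{grid} therefore gives a function $\varphi_0$, constant on the cells of $\Ga_{h_2}(\W)$, such that
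\[
\|\varphi_0\|\le t,\qquad \E\|\Rb-\varphi_0(\X)\|^2\le9\delta_1 .
\]
Since $\B=\Sigma^{-1}\Cov(\X,\Rb)$, Bessel's inequality yields
\[
\|\B-\Sigma^{-1}\Cov(\X,\varphi_0(\X))\|^2\le18\delta_1 .
\]
The columns of $\Sigma^{-1}\Cov(\X,\varphi_0(\X))$ are combinations, with coefficients at most $t$, of the population slopes of a bounded number of cell indicators. By (P.3), $Cp$ observations estimate these slopes to any fixed accuracy. The span of the fitted slopes hence contains a $k$-dimensional subspace within $C\sqrt{\delta_1}\le\delta_0/2$ of $\cs$. Take $h_3=\delta_0/2$. The net has bounded size, since the span has bounded dimension.

\smallskip
\textit{Step 1.} We follow one branch of the recursion and show that it reaches \eqref{goal}. The branch is selected using the true model and earlier batches only. Its current partition $\Pa$ is therefore independent of the next batch. The algorithm need not identify this branch, since it keeps all branches.

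Suppose $\Va(G\mid\Pa)>\tau$, and let $M=8m_0\E\|\Z\|^2/\tau$. Call a cell \textit{active} if, conditionally on it, $\Va(G)\ge\tau/2$ and $\E\|\Z\|^2\le M$. As $\|G\|^2\le m_0$, the active cells have total probability at least $3\tau/(8m_0)$.

Condition on an active cell. It is convex, so $\X$ is still log-concave, and the link is unchanged. Theorem~\ref{thm:signal}, with $\tau/2$ and $M$, fixes $m$ and provides a unit vector $v$ and a constant $c_1$. After rounding,
\[
v^T\Z=\text{const}+\sigma\,b^T\X',\qquad\|b\|=1,\qquad c_1/2\le\sigma^2\le2M .
\]
Some $T\in\mathcal T_{J,m}(\X')$ thus satisfies $|T[b^{\otimes\ell}]|\ge c_1\sigma^{-\ell}\ge c_2$. By Theorem~\ref{thm:list}, the list contains a vector $e$ with $|e^Tb|\ge c_3$. The constant $c_3$ does not depend on the required confidence.

Round accurately enough that $\|\Cov(\X')-\I\|_\op\le c_3/2$. Then $|\Cov(e^T\X',b^T\X')|\ge c_3/2$. For small $h_1$, \eqref{grid} shows that replacing $e^T\X'$ by its conditional mean given $\Ga_{h_1}(e)$ leaves a covariance of absolute value at least $c_3/4$. By Cauchy--Schwarz,
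\[
\Var\E\big(v^T\Z\mid\Ga_{h_1}(e)\big)\ge\sigma^2c_3^2/32\ge c_1c_3^2/64=:c_4 .
\]
This cut lowers the conditional variance of $\Z$ in the cell by at least $c_4$.

Choose an integer $r_0>4m_0\Va(\Z)/(\tau c_4)$. The number of cells never exceeds $N_0=(2h_1^{-2}+2)^{r_0}$. Cells of probability below $\pi_0=\tau/(8m_0N_0)$ have total probability at most $\tau/(8m_0)$, and we disregard them. Every other cell receives the required number of observations, with high probability, if the batch is a sufficiently large multiple of that number. These observations are i.i.d.\ from the conditional law. Make the failure probability for each cell at most $\delta/(4r_0N_0)$. This changes the batch sizes but not $c_4$ or $r_0$.

Outside the failure events, each round that starts with $\Va(G\mid\Pa)>\tau$ lowers $\Va(\Z\mid\Pa)$ by at least $c_4\tau/(4m_0)$. This cannot happen $r_0$ times. So \eqref{goal} is reached, and further refinement preserves it.

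\smallskip
\textit{Resources.} There are boundedly many batches. Each has size $Cp$ if $J\le2$, and $Cp^{J/2+\eta}$ otherwise. A round multiplies the number of partitions by at most the $N_0$th power of the list length. For $J\le2$, their number stays bounded and each computation takes $O(p^3)$ operations. For $J\ge3$, their number and the total time are at most $p^C$. For $J=\infty$, use the last assertion of Theorem~\ref{thm:signal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $j-1<J$, there is a $(j-1)$-blind log-concave $\nu$ under which $Y$ depends on $\Z$. Write $\Z=\mu+\A_0\xi$ with $\A_0$ injective and $\xi$ isotropic. Let
\[
H_\ell(x)=(\ell!)^{-1/2}\,\E(x+\sqrt{-1}\,\zeta)^{\otimes\ell},\qquad\zeta\sim N(0,\I),
\]
be the normalized Hermite tensor, and put $\chi_\ell(Y)=\E(H_\ell(\xi)\mid Y)$. Blindness gives $\chi_\ell=0$ for $1\le\ell<j$. By (P.1),
\[
\E\|\chi_\ell\|^2\le\E(\|\xi\|^2+\|\zeta\|^2)^\ell/\ell!\le(C\ell)^\ell .
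\]
In \eqref{planted}, the conditional mean of $\exp(\theta^T\X-\|\theta\|^2/2)$ given $\xi$ and $\U$ is $\exp(\theta^T\U\xi-\|\U^T\theta\|^2/2)$. Hence $\E_1(H_\ell(\X)\mid Y,\U)=\U^{\otimes\ell}\chi_\ell(Y)$.

Let $\Delta=p^{\eta/(2j)}$. Expand $S$ in the products $\bigotimes_iH_{\alpha_i}(\X_i)$ with $|\alpha|\le\Delta$, which are orthonormal under $\Pb_0$. The responses have the same law under both hypotheses and are independent of $\U$. By Cauchy--Schwarz, $|\E_1S-\E_0S|^2\le Q\Var_0S$, where
\[
Q=\sum_{1\le|\alpha|\le\Delta}\E_{\U,\U'}\prod_{i=1}^n\E_Y\big\langle\U^{\otimes\alpha_i}\chi_{\alpha_i}(Y),\,\U'^{\otimes\alpha_i}\chi_{\alpha_i}(Y)\big\rangle
\]
and $\U'$ is an independent copy of $\U$.

Only those $\alpha$ whose nonzero entries are at least $j$ contribute. There are at most $2^sn^{s/j}$ of them with $|\alpha|=s$. Each contributes at most $(C\Delta)^s\,\E\|\U^T\U'\|_\op^s$. Every entry of $\U^T\U'$ is distributed as a coordinate of a uniform unit vector, so $\E\|\U^T\U'\|_\op^s\le(Cs/p)^{s/2}$. Therefore
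\[
Q\le\sum_{s\ge1}\big(C\Delta^{3/2}n^{1/j}p^{-1/2}\big)^s\le\sum_{s\ge1}\big(Cp^{-\eta/(4j)}\big)^s\longrightarrow0 .\qedhere
\]
\end{proof}

\end{document}
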